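# A short proof of the hierarchy theorem for ordinal-bounded example memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with ordinal-bounded example memory must count down from an ordinal notation whenever its store of examples reaches a new maximum size. Carlucci, Jain and Stephan showed that the power of such learners increases strictly along Kleene's $\mathcal{O}$. We give a short, self-contained proof of their theorem. Each data item is labelled by a descending sequence of notations, from which the successful learner reads off its counter. A learner with a smaller bound is defeated on data labelled by its own counter history. The proof does not assume the finite memory hierarchy, and it needs no extraction of a finite-memory learner and no arithmetic on notations.

*Keywords:* Inductive Inference, Bounded Example Memory, Constructive Ordinals

## 1. Introduction

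In Gold's model of learning [5], a learner receives the elements of a language one at a time, and its conjectures must converge to a grammar for that language. An incremental learner cannot look back at the whole input. It sees only the current item, its last conjecture and the examples it has chosen to store. It is natural to ask how its power depends on the size of this store.

Lange and Zeugmann [6] showed that $k+1$ stored examples are more powerful than $k$. Carlucci [2] extended their model to the transfinite, using ordinal counters of the kind that Freivalds and Smith [4] had used to bound mind changes. For a notation $a$ in Kleene's $\mathcal{O}$, an $\mathbf{OBem}_a$-learner starts its counter at $a$ and lowers it each time its memory reaches a new maximum size. The main result of Carlucci, Jain and Stephan [3, Theorem 15] is that $\mathbf{OBem}_a \subset \mathbf{OBem}_b$ whenever $a <_{\mathcal{O}} b$.

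The proof in [3], the only earlier one we know, is a reduction to the theorem of Lange and Zeugmann. An Extraction Lemma [3, Lemma 14] turns a learner whose counter has stopped into a learner with a finite memory bound, by a simulation that splits the stored examples between conjecture and memory. This lemma and the finite hierarchy are then applied in stages to force the counter down. The positive half of the proof computes counter values by addition of notations.

We give a direct proof, based on a separating class with three features.

1. Each positive data item carries a whole descending sequence of notations. A learner holding $m$ examples takes the $m$-th entry as its counter, so no arithmetic is needed.
2. The infinite languages grow as these sequences are extended. This lets a single minimal choice replace the stages.
3. Any finite sample of an infinite language of the class lies in many finite languages of the class. We can therefore count the memory states of the given learner itself. The Extraction Lemma is not needed, and the finite hierarchy comes out as a special case.

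Several ingredients are borrowed. Writing the opposing learner's counter values into the data is an idea of [3]. Our finite languages are a variant of those of [6], and the strategy of storing the largest examples goes with them. Fixing the conjecture by a locking sequence [1] and then counting memory contents is also the method of [6]; see [3, Theorem 13]. Our contribution is the class and the minimal choice, which let one application of this method settle every level of the hierarchy.

## 2. Preliminaries

### 2.1. Notation and terminology

We write $\mathbf{N}=\{0,1,2,\ldots\}$ and $\mathbf{N}^+=\mathbf{N}-\{0\}$. The symbol $\subset$ means proper inclusion, and $\operatorname{card} X$ is the size of $X$. A *language* is a recursively enumerable (r.e.) subset of $\mathbf{N}$, and $W_e$ is the language with index $e$ in a fixed acceptable numbering. We fix a computable injection $\mathsf{pad}$ with $W_{\mathsf{pad}(e,p)}=W_e$. Angle brackets denote a computable coding of finite objects by numbers.

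For finite sequences, $|s|$ is the length of $s$, and $r\sqsubseteq s$ means that $r$ is a prefix of $s$, possibly equal to $s$. The *content* of a sequence over $\mathbf{N}\cup\{\#\}$ is the set of numbers occurring in it; the symbol $\#$ marks a pause. A *text* for $L$ is an infinite sequence with content $L$. A finite sequence $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$. Such a sequence can always be extended to a text for $L$.

### 2.2. Constructive Ordinals and Kleene's $\mathcal{O}$

Kleene's system consists of a set $\mathcal{O}\subseteq\mathbf{N}$ of notations and a strict partial order $<_{\mathcal{O}}$ on it. Each notation $u$ denotes an ordinal $\mathcal{O}[u]$. Our proof uses two standard facts [7, Chapter 11].

- If $u<_{\mathcal{O}}v$, then $\mathcal{O}[u]<\mathcal{O}[v]$.
- For each $b\in\mathcal{O}$, the set $\{u: u\leq_{\mathcal{O}} b\}$ is r.e.

## 3. Ordinal Bounded Example Memory Learning

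A *state* is a triple $(j,S,c)$ consisting of a *conjecture* $j\in\mathbf{N}$, a finite *memory* $S\subseteq\mathbf{N}$ and a *counter* $c\in\mathcal{O}$. A *learner* is a partial computable function $M$ that maps a state and an element of $\mathbf{N}\cup\{\#\}$ to a state, together with an initial conjecture $j_0$.

**Definition 1 (Ordinal Bounded Example Memory [2, 3]).** Let $a\in\mathcal{O}$. A learner $M$ $\mathbf{OBem}_a$-*identifies* $L$ if, for every text $(x_n)_{n\in\mathbf{N}^+}$ for $L$, the following hold.

- (i) The states $(j_0,S_0,c_0)=(j_0,\emptyset,a)$ and $(j_{n+1},S_{n+1},c_{n+1})=M((j_n,S_n,c_n),x_{n+1})$ are all defined.
- (ii) For all $n$, $S_{n+1}\subseteq S_n\cup\{x_{n+1}\}$.
- (iii) For all $n$, $c_{n+1}\leq_{\mathcal{O}}c_n$.
- (iv) For all $n$, $c_{n+1}<_{\mathcal{O}}c_n$ if and only if $\operatorname{card}S_{n+1}>\max_{i\le n}\operatorname{card}S_i$.
- (v) The sequence $(j_n)$ is eventually constant, and its final value is an index for $L$.

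A class of languages belongs to $\mathbf{OBem}_a$ if a single learner $\mathbf{OBem}_a$-identifies all its members.

Suppose that $M$ $\mathbf{OBem}_a$-identifies $L$ and that $\sigma$ is in $L$. The *counter history* $h(\sigma)$ lists, in order, the distinct values that the counter takes while $M$ reads $\sigma$, beginning with $a$. The memory starts empty and gains at most one element per step, and each new maximum size adds an entry to the history. Hence the memory $S$ after $\sigma$ satisfies

$$\operatorname{card}S\le |h(\sigma)|-1. \tag{1}$$

**Lemma 2 (see [3]).** *If $a<_{\mathcal{O}}b$, then $\mathbf{OBem}_a\subseteq\mathbf{OBem}_b$.*

**Proof.** Modify the learner so that it reads the counter value $b$ as $a$ and writes $b$ in place of $a$. On texts for the identified languages, every other counter value is below $a$, and hence below $b$. So (i)–(v) are preserved. ∎

## 4. General Hierarchy Theorem

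Fix a computable enumeration, without repetitions and indexed by $\mathbf{N}$, of all finite sequences of natural numbers. The *label* $\lambda(x)$ of a positive integer $x=2^i(2m+1)$ is the $i$-th sequence in this enumeration. Thus the numbers with any given label form an infinite arithmetic progression. The number $0$ has no label and will mark the finite languages.

For a finite sequence $s$ of natural numbers and a finite set $X$, let

$$L_s=\{x\in\mathbf{N}^+:\lambda(x)\sqsubseteq s\},\qquad L_{s,X}=\{0\}\cup\{y\in L_s: y<\min X\}\cup X,$$

where $\min\emptyset=0$. Note that $r\sqsubseteq s$ implies $L_r\subseteq L_s$.

**Definition 3 (Class $\mathcal{C}_b$).** For $b\in\mathcal{O}$, let $T_b$ be the set of nonempty sequences $s=(s_1,\ldots,s_k)$ with
$$b>_{\mathcal{O}}s_1>_{\mathcal{O}}\cdots>_{\mathcal{O}}s_k.$$
The class $\mathcal{C}_b$ consists of the following languages, for all $s\in T_b$:

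- $L_s$;
- $L_{s,X}$, for every set $X$ of exactly $|s|$ numbers that all have label $s$.

In a language of the second kind, $X$ is the set of the $|s|$ largest elements.

**Theorem 4 (General Hierarchy Theorem, Carlucci, Jain and Stephan [3]).** *Let $a,b\in\mathcal{O}$ with $a<_{\mathcal{O}}b$. Then*
$$\mathbf{OBem}_a\subset\mathbf{OBem}_b.$$

**Proof.** By Lemma 2 it suffices to show that $\mathcal{C}_b\in\mathbf{OBem}_b-\mathbf{OBem}_a$.

**$\mathcal{C}_b$ is in $\mathbf{OBem}_b$.** Besides its memory $S$, the learner keeps a sequence $r$ and a bit $z$, both padded into its conjecture. Initially $r$ is empty and $z=0$.

- On input $\#$, it changes nothing.
- On input $0$, it sets $z=1$.
- On input $x>0$, it first replaces $r$ by $\lambda(x)$ if $\lambda(x)$ is longer. It then replaces $S$ by the $|r|$ largest elements of $S\cup\{x\}$, keeping all of them if there are fewer.

The counter is $b$ if $S$ is empty, and $r_{\operatorname{card}S}$ otherwise. (So that its output is always a state, the learner halts only after enumerating this value in $\{u:u\le_{\mathcal{O}}b\}$.) The conjecture is $\mathsf{pad}(e,\langle r,z\rangle)$. If $z=0$, then $e$ is an index for $L_r$ computed from $r$ alone. If $z=1$, then $e$ is an index for $L_{r,S}$ computed from $r$ and $S$.

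Consider a text for a language $L_s$ or $L_{s,X}$ as in Definition 3. All labels in the text are prefixes of $s$, and $s$ itself occurs as a label. So $r$ is always a prefix of $s$, never gets shorter, and eventually equals $s$. It follows that $\operatorname{card}S$ never decreases and never exceeds $|r|$. With $s_0=b$, the counter is always $s_{\operatorname{card}S}$, so it drops when $\operatorname{card}S$ grows and is otherwise unchanged. This gives (i)–(iv).

On a text for $L_s$ the bit $z$ stays $0$, and the conjectures converge to an index for $L_s$. On a text for $L_{s,X}$ the bit eventually becomes $1$. When an element $x\in X$ arrives, we have $r=s$ before the memory is updated. Since $x$ is among the $|s|$ largest elements of the language, it is stored and never discarded. So $S=X$ from some point on, and the conjectures converge to an index for $L_{s,X}$. This gives (v).

**$\mathcal{C}_b$ is not in $\mathbf{OBem}_a$.** Suppose that $M$ $\mathbf{OBem}_a$-identifies every member of $\mathcal{C}_b$. For each $\sigma$ in a member of $\mathcal{C}_b$, the counter history $h(\sigma)$ is defined. It belongs to $T_b$, because it descends from $a<_{\mathcal{O}}b$.

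*1. Fixing the counter.* Call $\sigma$ *closed* if there is an $s\in T_b$ such that $\sigma$ is in $L_s$ and $h(\sigma)=s$. The empty sequence is closed, with $s=(a)$. Among all closed sequences, choose $\sigma$ so that the counter after $\sigma$ denotes the least possible ordinal. Let $s=h(\sigma)$ and $k=|s|$.

Let $\tau$ be any extension of $\sigma$ in $L_s$. Then $s\sqsubseteq h(\tau)$, so $L_s\subseteq L_{h(\tau)}$, and therefore $\tau$ is closed. By minimality the counter cannot have dropped after $\sigma$, that is, $h(\tau)=s$. Together with (1), this shows:

$$\text{after every extension of }\sigma\text{ in }L_s,\text{ the counter is }s_k\text{ and the memory has size at most }k-1. \tag{2}$$

*2. Fixing the conjecture.* There is an extension $\rho$ of $\sigma$ in $L_s$ such that no further extension in $L_s$ changes the conjecture. Otherwise, starting from $\sigma$, we could alternately force a change of conjecture within $L_s$ and append the least element of $L_s$ not yet listed. The result would be a text for $L_s$ on which the conjectures do not converge.

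*3. Counting the memories.* Let $P_n$ be the set of numbers $x\le n$ that have label $s$ and exceed every number in $\rho$. The numbers with label $s$ form an infinite arithmetic progression, so $\operatorname{card}P_n=\Omega(n)$. Hence $P_n$ has $\Omega(n^k)$ subsets $X$ of size $k$. For each of them, $L_{s,X}\in\mathcal{C}_b$ and

$$\mathrm{content}(\rho)\ \subseteq\ L_{s,X}-\{0\}\ \subseteq\ L_s\cap\{1,\ldots,n\}.$$

Choose a finite extension $\tau_X$ of $\rho$ with content $L_{s,X}-\{0\}$. By (2) and the choice of $\rho$, all the $\tau_X$ leave $M$ with the same counter and the same conjecture. By (ii) and (2), the memory after $\tau_X$ is a subset of $\{1,\ldots,n\}$ of size at most $k-1$. There are at most $(n+1)^{k-1}$ such subsets.

For large $n$ there are therefore two sets $X\neq Y$ such that $M$ is in the same state after $\tau_X$ as after $\tau_Y$. From then on, $M$ issues the same conjectures on the texts

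$$\tau_X\,0\,0\,0\cdots\qquad\text{and}\qquad\tau_Y\,0\,0\,0\cdots.$$

These are texts for $L_{s,X}$ and $L_{s,Y}$. The two languages differ, since their sets of $k$ largest elements are $X$ and $Y$. So $M$ fails to identify one of them, a contradiction. ∎

## 5. Conclusion

We have proved the hierarchy theorem for all $a<_{\mathcal{O}}b$ from the definitions and two basic facts about $\mathcal{O}$. Finite, successor and limit notations are treated alike, and the single class $\mathcal{C}_b$ separates $b$ from every notation below it.

The argument gives slightly more than the theorem states. Every member of $\mathcal{C}_b$ is a finite set or a finite union of arithmetic progressions. The memory of the successful learner never shrinks, so this learner is cumulative in the sense of [3]. Finally, the lower bound never uses the computability of $M$, so it also holds for learners with arbitrary update functions.
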